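# A short proof of the He–Du strong convergence theorem for bilevel split equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the strong convergence theorem of He and Du for bilevel split equilibrium problems in real Hilbert spaces. As in their theorem, the bi-functions satisfy the Blum–Oettli conditions, the resolvent parameters are bounded away from zero, and a solution is assumed to exist. The proof rests on one monotonicity inequality and one estimate in the product space. It allows the step size to range over an interval twice as long as the original one, and it does not require the shrinking sets to be Cartesian products.

**MSC:** 47J25; 47H09; 65K10

**Keywords:** metric projection; resolvent; bilevel split equilibrium problem (BSEP); shrinking projection method; product space; strong convergence

## 1 Introduction and preliminaries

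For a nonempty closed convex set $K$ in a real Hilbert space $H$, we write $P_K$ for the metric projection onto $K$. We shall use the standard inequality

$$\|y-P_Kx\|^2+\|x-P_Kx\|^2\le\|x-y\|^2\qquad(x\in H,\ y\in K).\tag{1.1}$$

Products of Hilbert spaces carry the Hilbert norm, given by $\|(x,y)\|^2=\|x\|^2+\|y\|^2$. The two summands can be minimized separately, so for nonempty closed convex sets $C$ and $Q$,

$$P_{C\times Q}(x,y)=(P_Cx,P_Qy).\tag{1.2}$$

The adjoint of a bounded linear operator $A$ is written $A^*$; recall that $\|A^*\|=\|A\|$.

The equilibrium problem [1] for a bi-function $F:K\times K\to\mathbb R$ asks for a point of

$$\mathrm{EP}(F)=\{p\in K:F(p,y)\ge0\text{ for all }y\in K\}.$$

In the split equilibrium problem (SEP) of He [2], two such problems are linked by a linear operator. He and Du [3] linked three. Given bi-functions $f,g,h$ on closed convex subsets of real Hilbert spaces $H_1,H_2,H_3$, and bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$, their *bilevel split equilibrium problem* reads:

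**(BSEP)** Find a point of $\Omega:=\{(p,q)\in\mathrm{EP}(f)\times\mathrm{EP}(g):Ap=Bq\in\mathrm{EP}(h)\}$.

Their main result [3, Theorem 2.1] is the strong convergence of an algorithm for BSEP based on the shrinking projection method of Takahashi, Takeuchi and Kubota [4]. We know of no other published proof of it. The closest later results we know concern extragradient algorithms for SEP; see Dinh, Son and Anh [5, Theorem 2] and Hieu [6, Theorem 3.2].

We simplify the argument in three places.

1. The proof in [3] estimates the two coordinates separately and adds the results to cancel cross terms. We use one residual, which measures the displacement of $(Au_n,Bv_n)$ from a point of the diagonal of $H_3\times H_3$, and expand one square.
2. Both [3] and [6] pass through a chain of limits of differences of iterates, followed by a boundedness and difference-of-squares argument. We insert the limit point into the inequalities defining the shrinking sets, which makes these steps unnecessary.
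3. Both [3] and [6] quote firm nonexpansiveness of resolvents and an estimate comparing resolvents with different parameters. We need only the inequality obtained by adding two instances of the definition of a resolvent.

The devices themselves have precedents. The diagonal of a product space goes back to Pierra [7]. Our estimate is of the Landweber type familiar from split problems; see Byrne [8], Cegielski [9] and [6, proof of Theorem 3.1]. Testing the shrinking sets at the limit point follows Kimura and Takahashi [10], who obtain that point through Mosco convergence. The monotonicity inequality is the usual starting point of resolvent theory [11], and a direct passage to the limit in such an inequality appears, for a single mapping, in [12, Lemma 2.1]. Our contribution is the short proof obtained by combining them.

Section 2 states the theorem and proves the one auxiliary lemma. Section 3 contains the convergence proof, and Section 4 gives an example.

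## 2 The iterative algorithm for BSEP and its strong convergence theorem

The algorithm is written in terms of resolvents, whose definition requires the following classical existence result. Apart from the elementary facts in Section 1, it is the only result we quote.

**Lemma 2.1** (Blum and Oettli [1]; see also [11, Lemma 2.12]) *Let $K\subset H$ be nonempty, closed and convex. Assume that $F:K\times K\to\mathbb R$ satisfies, for all $x,y,z\in K$,*

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\to0^+}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) *$F(x,\cdot)$ is convex and lower semicontinuous.*

*Then for every $r>0$ and $a\in H$, some $u\in K$ satisfies*

$$F(u,y)+\frac1r\langle y-u,u-a\rangle\ge0\quad\text{for all }y\in K.\tag{2.1}$$

Suppose that $u$ solves (2.1) for the data $(r,a)$ and $v$ solves it for $(\rho,b)$. Put $y=v$ in the first inequality and $y=u$ in the second. Adding them and using (A2), we obtain

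$$\frac1r\langle a-u,u-v\rangle\ge\frac1\rho\langle b-v,u-v\rangle.\tag{2.2}$$

For equal data this says $\|u-v\|^2\le0$. Hence the solution of (2.1) is unique, and we denote it by $T_r^Fa$. It is immediate from (2.1) that $T_r^Fp=p$ if and only if $p\in\mathrm{EP}(F)$.

**Theorem 2.1** *Let $C,Q,K$ be nonempty closed convex subsets of real Hilbert spaces $H_1,H_2,H_3$, and let $f,g,h$ be bi-functions on $C,Q,K$, respectively, satisfying* (A1)–(A4). *Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded and linear, and assume $\Omega\ne\emptyset$. Choose $\xi>0$ and $r_n>0$ with*

$$\xi\max\{\|A\|^2,\|B\|^2\}<2,\qquad\liminf_{n\to\infty}r_n>0.$$

*Starting from $D_1=C\times Q$ and $z_1=(x_1,y_1)\in D_1$, define*

$$\begin{cases}
s_n=(u_n,v_n)=(T^f_{r_n}x_n,\ T^g_{r_n}y_n),\qquad w_n=T^h_{r_n}\bigl(\tfrac12Au_n+\tfrac12Bv_n\bigr),\\[2pt]
t_n=(l_n,k_n)=\bigl(P_C(u_n-\xi A^*(Au_n-w_n)),\ P_Q(v_n-\xi B^*(Bv_n-w_n))\bigr),\\[2pt]
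D_{n+1}=\{z\in D_n:\|t_n-z\|\le\|s_n-z\|\le\|z_n-z\|\},\\[2pt]
z_{n+1}=(x_{n+1},y_{n+1})=P_{D_{n+1}}z_1.
\end{cases}\tag{2.3}$$

*Then the iteration is well defined, and there is $(p,q)\in\Omega$ such that, in norm,*

(a) $(x_n,y_n)\to(p,q)$;

(b) $(u_n,v_n)\to(p,q)$;

(c) $w_n\to w^*:=Ap=Bq\in\mathrm{EP}(h)$.

He and Du write the shrinking sets as products and project onto the factors. Their theorem is the following special case.

**Corollary 2.1** ([3, Theorem 2.1]) *In the setting of Theorem 2.1, let $0<\xi<\min\{1/\|A\|^2,1/\|B\|^2\}$, $C_1=C$ and $Q_1=Q$. Let the sequences be generated by the first two lines of* (2.3) *together with*

$$\begin{aligned}
C_{n+1}\times Q_{n+1}=\{(x,y)\in C_n\times Q_n:\ &\|l_n-x\|^2+\|k_n-y\|^2\le\|u_n-x\|^2+\|v_n-y\|^2\\
&\le\|x_n-x\|^2+\|y_n-y\|^2\},
\end{aligned}$$

$$x_{n+1}=P_{C_{n+1}}x_1,\qquad y_{n+1}=P_{Q_{n+1}}y_1.$$

*Then* (a)–(c) *hold for some $(p,q)\in\Omega$.*

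*Proof* By induction and (1.2), $C_n\times Q_n=D_n$ and the iterates are those of (2.3). $\square$

**Remark 2.1** The recursion in Corollary 2.1 presupposes that the displayed set is a Cartesian product. Example 4.1 shows that this can fail. The recursion (2.3) is always defined, and it agrees with that of [3] whenever the latter is defined. The norm $\|x\|+\|y\|$ used in [3] is equivalent to ours, so convergence has the same meaning.

The two properties of resolvents that we need both come from (2.2).

**Lemma 2.2** *Let $F$ be as in Lemma 2.1.*

(i) *If $p\in\mathrm{EP}(F)$ and $u=T_r^Fa$, then $\langle a-u,u-p\rangle\ge0$ and $\|u-p\|\le\|a-p\|$.*

(ii) *If $a_n\to p$, $T^F_{r_n}a_n\to p$ and $\liminf_n r_n>0$, then $p\in\mathrm{EP}(F)$.*

*Proof* (i) The first inequality is (2.2) with $b=v=p$. The second follows from it by expanding $\|(a-u)+(u-p)\|^2$.

(ii) Apply (2.2) with $(r,a)=(r_n,a_n)$ and $(\rho,b)=(1,p)$. The left side tends to $0$ and the right side to $\|p-T_1^Fp\|^2$. Hence $T_1^Fp=p$. $\square$

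## 3 Proof of Theorem 2.1

Define $L:H_1\times H_2\to H_3\times H_3$ by $L(x,y)=(Ax,By)$. Then $\|L\|=\max\{\|A\|,\|B\|\}$, so $\theta:=\xi(2-\xi\|L\|^2)>0$. Put

$$m_n=\tfrac12(Au_n+Bv_n),\qquad e_n=Ls_n-(w_n,w_n).$$

By (1.2), $t_n=P_{C\times Q}(s_n-\xi L^*e_n)$.

**Step 1. Each $D_n$ is closed and convex and contains $\Omega$.** This is clear for $n=1$. Assume it for $n$, so that $z_n=P_{D_n}z_1$ is defined. Each of the two inequalities defining $D_{n+1}$ describes a closed half-space or the whole space, so $D_{n+1}$ is closed and convex.

Let $z\in\Omega$ and write $Lz=(w,w)$, where $w\in\mathrm{EP}(h)$. We have $L(s_n-z)=e_n+(w_n-w,w_n-w)$, and the two components of $e_n$ add up to $2(m_n-w_n)$. Lemma 2.2(i) for $h$ therefore gives

$$\langle e_n,L(s_n-z)\rangle=\|e_n\|^2+2\langle m_n-w_n,w_n-w\rangle\ge\|e_n\|^2.$$

Using (1.1) and then expanding the square, we get

$$\|t_n-z\|^2\le\|s_n-z-\xi L^*e_n\|^2\le\|s_n-z\|^2-\theta\|e_n\|^2.\tag{3.1}$$

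Also $\|s_n-z\|\le\|z_n-z\|$, by Lemma 2.2(i) for $f$ and $g$. Thus $z\in D_{n+1}$. In particular, the iteration is well defined.

**Step 2. The sequences $z_n$, $s_n$, $t_n$ have a common limit.** For $j\ge n$ we have $z_j\in D_n$, so (1.1) yields

$$\|z_j-z_n\|^2\le\|z_j-z_1\|^2-\|z_n-z_1\|^2.$$

The numbers $\|z_n-z_1\|$ are therefore nondecreasing, and by Step 1 they are at most $\operatorname{dist}(z_1,\Omega)$. So they converge, and the same inequality shows that $\{z_n\}$ is a Cauchy sequence. Its limit $\bar z=(p,q)$ lies in every $D_{n+1}$, because these sets are closed and nested. Hence

$$\|t_n-\bar z\|\le\|s_n-\bar z\|\le\|z_n-\bar z\|\to0.$$

**Step 3. The limit solves BSEP.** Fix $z\in\Omega$ in (3.1). Since $s_n$ and $t_n$ have the same limit, $e_n\to0$. Consequently

$$(w_n,w_n)=Ls_n-e_n\to(Ap,Bq).$$

Thus $Ap=Bq=:w^*$, and both $w_n$ and $m_n$ tend to $w^*$. Lemma 2.2(ii), applied to $f,g,h$ with $a_n=x_n,y_n,m_n$, respectively, gives $p\in\mathrm{EP}(f)$, $q\in\mathrm{EP}(g)$ and $w^*\in\mathrm{EP}(h)$. So $(p,q)\in\Omega$ and (a)–(c) hold. $\square$

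## 4 An example for Theorem 2.1

The following example explains both the use of the sets $D_n$ and the bound on $\xi$.

**Example 4.1** Take $H_1=H_2=H_3=C=Q=\mathbb R$, $K=\{0\}$, $A=B=I$, and let $f,g,h$ vanish identically. Then $\Omega=\{(0,0)\}$, $s_n=z_n$, $w_n=0$ and $t_n=(1-\xi)z_n$. With $\lambda=1-\xi/2$, the third line of (2.3) becomes

$$D_{n+1}=\{z\in D_n:\langle z,z_n\rangle\le\lambda\|z_n\|^2\}.$$

Let $z_1\ne0$.

- If $0<\xi<2$, induction gives $D_{n+1}=\{z:\langle z,z_1\rangle\le\lambda^n\|z_1\|^2\}$ and $z_{n+1}=\lambda^nz_1\to(0,0)$.
- For $\xi=\frac12$ and $z_1=(1,1)$, the set $D_2=\{(x,y):x+y\le\frac32\}$ contains $(1,0)$ and $(0,1)$ but not $(1,1)$. It is not a Cartesian product, although the data satisfy the hypotheses of [3].
- If $\xi>2$, then $\lambda<0$ and $z_2=\lambda z_1$. A point of $D_3$ would satisfy both $\langle z,z_1\rangle\le\lambda\|z_1\|^2<0$ and $\langle z,z_1\rangle\ge\lambda^2\|z_1\|^2>0$. Hence $D_3=\emptyset$, and the constant $2$ in Theorem 2.1 cannot be increased.

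## 5 Conclusion

Once the resolvents are defined, the theorem of He and Du follows from the monotonicity inequality (2.2), the estimate (3.1) and the projection inequality (1.1). Under their other hypotheses, the same proof covers every $\xi>0$ with $\xi\max\{\|A\|^2,\|B\|^2\}<2$, and it applies whether or not the shrinking sets are Cartesian products.

## References

1. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123-145 (1994)
2. He, Z: The split equilibrium problem and its convergence algorithms. J. Inequal. Appl. **2012**, 162 (2012)
3. He, Z, Du, W-S: New feasible iterative algorithms and strong convergence theorems for bilevel split equilibrium problems. Fixed Point Theory Appl. **2014**, 187 (2014)
4. Takahashi, W, Takeuchi, Y, Kubota, R: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **341**, 276-286 (2008)
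5. Dinh, BV, Son, DX, Anh, TV: Extragradient algorithms for split equilibrium problem and nonexpansive mapping. arXiv:1508.04914 (2015)
6. Hieu, DV: Parallel extragradient-proximal methods for split equilibrium problems. arXiv:1511.02474 (2015)
7. Pierra, G: Decomposition through formalization in a product space. Math. Program. **28**, 96-115 (1984)
8. Byrne, C: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441-453 (2002)
9. Cegielski, A: Landweber-type operator and its properties. arXiv:1411.1904 (2014)
10. Kimura, Y, Takahashi, W: On a hybrid method for a family of relatively nonexpansive mappings in a Banach space. J. Math. Anal. Appl. **357**, 356-363 (2009)
11. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117-136 (2005)
12. Zhou, Z, Tan, B, Li, S: An inertial shrinking projection algorithm for split common fixed point problems. arXiv:2004.04321 (2020)
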